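# Inference in Probabilistic Logic Programs using Least Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact inference over the lifted explanation graphs of Nampally and Ramakrishnan. Their method requires the frontier subsumption property, and takes $O(n^k)$ time on a graph of fixed size with $k$ variables over $n$ instances. We give a method for all closed graphs. For graphs of fixed size it uses $R^{O(\tau)}\log n$ arithmetic operations. Here $R$ is the longest distance allowed by a two-sided constraint, and $\tau$ compares such distances with the widths of their intervals. One-sided constraints and ranges may have arbitrary constants. The cost is therefore an optimal $O(\log n)$ for bounded $R$, even when the ground explanation graph is exponentially large, and it is polynomial in $n$ for bounded $\tau$. Under standard complexity assumptions, neither parameter can be dropped.

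## 1 Introduction

**Background.** Systems such as PRISM [Sato and Kameya 1997] and ProbLog [De Raedt et al. 2007] answer a query in two stages. They collect the random outcomes that support the query into an explanation graph, and then evaluate this graph numerically. The graph grows with the population that indexes the random variables. Nampally and Ramakrishnan [2016], cited below as NR, proposed *lifted explanation graphs*, whose nodes refer to instances through existentially quantified variables. The variables are related by constraints such as $X<Y$ or $Y<X+d$, where the *offset* $d$ may be as large as the population.

**Driving Problem.** The main result of NR (Theorems 4 and 5) evaluates a graph $\psi$ with at most $k$ variables per path in $O(|\psi|\,n^k)$ time, provided that it has the *frontier subsumption property*. This condition is restrictive: it fails for NR's own query "two ones or two twos among $n$ dice". It also does not guarantee correctness over the full constraint language, as an example in Section 2 shows. *We ask what it costs to evaluate an arbitrary lifted explanation graph when both the population and the offsets grow.*

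**Illustration.** Toss $n=2d+2$ coins, and ask for heads at positions $X,Y,Z$ with
$$X\le d<Y,\qquad Y<X+d+1<Z .$$
The lifted graph is a chain of three tests, and it lacks frontier subsumption.

Suppose that the only heads after position $d$ are at $t+d$ and $t+d+2$, where $1\le t\le d$. Then the query holds exactly when toss $t$ is a head. Hence the $2^d$ outcomes of the first $d$ tosses leave pairwise different conditions on the remaining tosses. The ground explanation graph has at least $2^d$ nodes, and so does every deterministic automaton that reads the tosses in order.

Nevertheless, three searches decide the query. Let $Y$ be the first head after $d$, let $X$ be the first head at or after $Y-d$, and let $Z$ be the first head after $X+d+1$. The query holds exactly when all three exist and $X\le d$. Different results of the searches are mutually exclusive, so their probabilities can be added. We compute such sums with $O(\log n)$ operations.

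**State of the Art, and Our Solution.** Constant offsets are covered by known techniques. The satisfying worlds then form a regular language [Büchi 1960], whose probability is given by powers of a transfer matrix [Nicodème et al. 2002]. We claim no novelty for that case. In lifted inference, Tóth et al. [2026] obtain polynomial time for two-variable logic with counting, a linear order and $d$-th successors, again for constant $d$. Neither approach gives a polynomial bound when the offsets grow with $n$.

We show that large offsets are costly only when they bound a distance from both sides. Suppose that $Y-X$ is confined to $[a,b]$, with $0<a\le b$. This interval contributes $b$ to the *span* $R$ of the graph, and $b/(b-a+1)$ to its *punctuality* $\tau$. For graphs of fixed size we obtain the following, where hardness refers to numbers written in binary.

| Constraints | Arithmetic operations | Lower bound |
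|---|---|---|
| bounded span | $O(\log n)$ | $\Omega(\log n)$ |
| bounded punctuality | $R^{O(1)}\log n$ | PSPACE-hard |
| arbitrary | $R^{O(\tau)}\log n$ | NEXP-hard |

**Contributions.**

1. We define least explanations, and show that they can be found while passing each instance only $O(\tau)$ times, whatever the offsets (Section 3).
2. We derive an inference method that needs no frontier subsumption (Theorem 7). It also handles instances with different distributions, using $n^{O(\tau)}$ operations.
3. We prove the lower bounds in the table. For instances with different distributions, we also show that the exponent $O(\tau)$ is optimal under the Exponential Time Hypothesis (Theorem 9).

Section 2 fixes notation, Section 4 contains the main theorems, and Section 5 discusses related work. Proofs are in the appendix.

## 2 Lifted Explanation Graphs

### 2.1 Syntax and Semantics

The instances of all populations are numbered $1,\dots,n$, with $n\ge2$, so that each population is an interval. A *switch* $s$ has a finite domain $D_s$ and a distribution on it. Outcomes for different switches or instances are independent.

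A closed lifted explanation graph $G=(\Omega:\eta,\psi)$ consists of a rooted DAG $\psi$ and a constraint $\eta$ on the quantified variables $\Omega=\{X_1,\dots,X_k\}$. Leaves of $\psi$ carry $0$ or $1$. An internal node carries a label $(s,X_i)$ and has one outgoing edge per value in $D_s$. The constraint must imply that labels increase along each path, first by instance and then by switch. We treat a constant in a label as a variable with a one-point range. Thus $\eta$ is a conjunction of

- *range constraints* $l_i\le X_i\le u_i$, where $1\le l_i\le u_i\le n$, and
- *offset constraints* $X_j-X_i\le d$, where $d$ is an integer with $|d|\le n+2$.

The *size* $|G|$ counts nodes, edges and variables, and ignores the numerical constants. We assume that $k\ge1$ and that $\eta$ is satisfiable, since the other cases are trivial.

Let $\Sigma$ be the product of the domains of the switches in $\psi$, and let $\pi$ be the product distribution on $\Sigma$. Then $|\Sigma|\le 2^{|G|}$. A *world* is a word $w\in\Sigma^n$ with independent letters drawn from $\pi$. Outcomes of a switch outside its own population are never read.

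The grounding of NR (Definition 10) has the following meaning. A world satisfies the graph if the constraint is satisfiable and one of two conditions holds:

- the DAG is the leaf $1$; or
- for some value $t$ of the root's instance argument, the world satisfies the child selected by the outcome at $t$, with $t$ substituted in both the child and the constraint.

We write $\mathit{prob}(G)$ for the probability of the satisfying worlds.

For a path $\rho$ from the root to a leaf $1$, let $A_i^\rho\subseteq\Sigma$ consist of the letters that agree with every edge of $\rho$ leaving a node with argument $X_i$. If there is no such node, then $A^\rho_i=\Sigma$.

**Lemma 1 (Path semantics).** *A world $w$ satisfies $G$ if and only if, for some path $\rho$ to a leaf $1$, there is a solution $x$ of $\eta$ with $w_{x_i}\in A_i^\rho$ for all $i$.*

We call such an $x$ an *explanation along $\rho$*.

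**A limitation of frontier subsumption.** Take NR's graph for heads at $X$ and $Y$ with $X<Y$, and add the constraint $Y<X+2$. The graph still passes their test (Definition 13). For $X$, the test uses only the lower bound on $Y$. For $Y$, the frontier is the leaf $1$.

On four fair coins, their recurrences (Definition 14) become $h(3)=1/4$ and $h(t)=1/4+h(t+1)/2$, and return $h(1)=7/16$. However, 8 of the 16 worlds contain two adjacent heads. So their correctness theorem needs a further hypothesis when distances are bounded from above. Their own two-heads example is unaffected.

### 2.2 Span and Punctuality

Let $d_{ij}\in\mathbb Z\cup\{\infty\}$ be the best upper bound on $X_j-X_i$ implied by the offset constraints alone. These are shortest-path distances, so $d_{ii}=0$ and $d_{ih}\le d_{ij}+d_{jh}$. The finite ones have absolute value at most $k(n+2)$.

The *width* of a pair is
$$\operatorname{wd}(i,j)=d_{ij}+d_{ji}.$$
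Width is nonnegative and symmetric, and obeys the triangle inequality. Two variables are *linked* if their width is finite. This is an equivalence relation, and its classes are called *clusters*.

**Definition 1 (Span and punctuality).** The *span* of $G$ is the least integer $R\ge2$ such that $|d_{ij}|\le R$ for all linked $i,j$. The *punctuality* of $G$ is the least integer $\tau\ge1$ such that
$$|d_{ij}|\le\tau\,(\operatorname{wd}(i,j)+1)\qquad\text{for all linked } i,j.$$

Always $\tau\le R$. For $d\ge2$ we have these examples.

| Constraint | $R$ | $\tau$ |
|---|---|---|
| $X+d<Y$ | $2$ | $1$ |
| $X<Y\le X+d$ | $d$ | $1$ |
| $X+d\le Y\le X+2d$ | $2d$ | $2$ |
| $Y=X+d$ | $d$ | $d$ |

The parameters refer to $\eta$ as written. Offset constraints that follow from the ranges may be deleted first.

## 3 Least Explanations

A world may have many explanations, and inference must count the world only once. We therefore select one explanation per path. In Sections 3.1 and 3.2, a path $\rho$ and a world $w$ are fixed.

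### 3.1 Settling a Set of Variables

Put
$$U_i=\{t\in[1,n]: w_t\in A_i^\rho\}\cup\{t:t>n\}.$$
A vector $x$ of $k$ positive integers is *consistent* if $x_j-x_i\le d_{ij}$ for all $i,j$. Variable $i$ is *satisfied* in $x$ if $x_i\in U_i$. Vectors are compared coordinatewise.

The least consistent vector above $l$ is $x^0$, where $x^0_i=\max_j(l_j-d_{ij})$. Since $\eta$ is satisfiable, $x^0\le u$.

**Definition 2 (Settle and advance).** Let $x$ be consistent and let $S$ be a set of variables. Then $\mathit{settle}_S(x)$ is the least consistent $y\ge x$ in which every member of $S$ is satisfied.

The step $\mathit{advance}(i)$ finds the least $a\in U_i$ with $a\ge x_i$. It then replaces every $x_j$, including $x_i$, by $\max(x_j,a-d_{ji})$.

**Lemma 2 (Least explanations).**

*(i) The vector $y=\mathit{settle}_S(x)$ exists. Starting from $x$, advances of members of $S$ keep the vector consistent and at most $y$. The vector equals $y$ once all of $S$ is satisfied.*

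*(ii) The coordinates of $y$ in $S$ depend on $x$ only through its coordinates in $S$. The others are*
$$y_j=\max\Big(x_j,\ \max_{i\in S}\,(y_i-d_{ji})\Big)\qquad(j\notin S).\tag{1}$$

*(iii) The vector $x^*=\mathit{settle}_{\{1,\dots,k\}}(x^0)$ lies in $[1,2n]^k$. There is an explanation along $\rho$ if and only if $x^*\le u$, and then $x^*$ is the least one.*

Settling one set of variables may disturb another. The next lemma shows that repeated disturbances force a large movement.

**Lemma 3 (Progress).** *Let $S$ be partitioned into parts, and let $\gamma$ be the least width between variables in different parts, or $\infty$ if there is only one part. A* round *settles each part in turn. Suppose that each of $k+1$ consecutive rounds changes a coordinate in $S$. Then $\gamma$ is finite, and some coordinate in $S$ grows by at least $(\gamma+1)/k$ during these rounds.*

If a round changes no coordinate in $S$, then all of $S$ was satisfied when the round began. For the partition into clusters we have $\gamma=\infty$. Hence $k$ rounds over the clusters lead from $x^0$ to $x^*$.

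### 3.2 Settling a Cluster

A cluster may contain constraints of very different widths. We resolve the narrow ones first.

Let $S$ consist of at least two pairwise linked variables, and let $W(S)$ be the largest width in $S$. We split $S$ into nonempty sets $S_1,S_2$ so that every width between them is at least $W(S)/k$. If $W(S)=0$, any split works. Otherwise, take a variable $i$ from a pair of width $W(S)$, and sort the values $\operatorname{wd}(i,j)$ for $j\in S$. Two consecutive values differ by at least $W(S)/k$, and we split there. The triangle inequality gives the required bound.

Fix such splits recursively, and define $\mathit{Solve}(S)$ as follows.

- If $S=\{i\}$, perform $\mathit{advance}(i)$.
- Otherwise, repeat the round "$\mathit{Solve}(S_1)$; $\mathit{Solve}(S_2)$" until a round changes no coordinate in $S$.

By Lemma 2(i) and induction, $\mathit{Solve}(S)$ terminates and computes $\mathit{settle}_S$.

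We execute this procedure with a single reading head. For $\mathit{advance}(i)$, the head walks directly to $x_i$ and then moves right until it meets $U_i$.

**Lemma 4 (Few crossings).** *Let $K$ be a set of pairwise linked variables. From any consistent vector, $\mathit{Solve}(K)$ moves the head across each boundary between adjacent positions at most $(k+1)^{O(k)}\tau$ times.*

### 3.3 Traces

Let $K_1,\dots,K_J$ be the list of clusters, repeated $k$ times. Thus $J\le k^2$.

**Definition 3 (Trace).** For each path $\rho$ to a leaf $1$, put $x^{\rho,0}=x^0$ and $x^{\rho,r}=\mathit{settle}_{K_r}(x^{\rho,r-1})$, using the sets $A_i^\rho$. The *trace* of $w$ lists the numbers $1,n,2n$, followed by all coordinates of all the vectors $x^{\rho,r}$.

There are at most $2^{|G|}$ paths. So the trace lies in $[1,2n]^m$ for some $m=2^{O(|G|)}$.

We name the entries of an arbitrary tuple $z\in[1,2n]^m$ in the same way. The tuple is *admissible* if

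- it begins with $1,n,2n$;
- all its vectors are consistent, and $x^{\rho,0}=x^0$ for every $\rho$; and
- equation (1) holds with $x=x^{\rho,r-1}$, $y=x^{\rho,r}$ and $S=K_r$, for all $\rho$ and $r$.

It is *successful* if $x^{\rho,J}\le u$ for some $\rho$. Neither property mentions the world. By Lemmas 1–3, a world satisfies $G$ exactly when its trace is successful.

## 4 Lifted Inference using Least Explanations

Each world has exactly one trace, and that trace is admissible. Therefore
$$\mathit{prob}(G)=\sum_{z\text{ admissible and successful}}\Pr[\text{the trace is }z].\tag{2}$$
The range constraints and the offsets between clusters enter only through the conditions on $z$. We first write each summand as a product of matrices, and then sum these products without enumerating them.

Let $I_t(z)=\{h:z_h=t\}$ be the set of *marks* that $z$ places at position $t$.

**Lemma 5 (Trace matrices).** *In time $R^{2^{O(|G|\log|G|)}\tau}$ one can construct 0/1 vectors $\alpha,\beta$ and square 0/1 matrices $T_{a,I}$, for $a\in\Sigma$ and $I\subseteq\{1,\dots,m\}$, with the following property. For every admissible $z$ and every $w\in\Sigma^{2n}$, the number*
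$$\alpha^{\mathsf T}\,T_{w_1,I_1(z)}\cdots T_{w_{2n},I_{2n}(z)}\,\beta$$
*is $1$ if $z$ is the trace of $w_1\cdots w_n$, and is $0$ otherwise.*

**Lemma 6 (Summation).** *Let $\Phi(z,p)$ be a Boolean combination of linear inequalities, of length $\ell$ when its integer coefficients are written in unary. Let $M_I$, for $I\subseteq\{1,\dots,m\}$, be matrices of order $Q$, and let $\alpha,\beta$ be vectors. Suppose that $N$ and the parameters $p$ are natural numbers below $2^L$. Then*
$$\sum_{z\in[1,N]^m:\ \Phi(z,p)}\alpha^{\mathsf T}M_{I_1(z)}\cdots M_{I_N(z)}\,\beta$$
*can be computed with $(Q+m+\ell)^{O(m+\ell)}L$ additions and multiplications.*

**Theorem 7 (Correctness and Efficiency of Lifted Inference).** *Let $G$ be any closed lifted explanation graph over $n$ instances, with span $R$ and punctuality $\tau$. There is a number $c=2^{O(|G|\log|G|)}$, depending only on $|G|$, for which the following hold.*

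*(a) Both $\mathit{prob}(G)$ and $1-\mathit{prob}(G)$ are computed exactly from the switch probabilities by a straight-line program with at most*
$$R^{c\tau}\log_2 n$$
*additions and multiplications. The program uses no constants other than $0$ and $1$, and can be constructed in time $R^{c\tau}(\log n)^{O(1)}$.*

*(b) If the letters of the world are independent but each has its own distribution, then $R^{c\tau}n^c$ operations suffice.*

Part (b) covers conditioning on any number of observed outcomes.

**Corollary 8 (Logarithmic inference).** *For graphs of bounded size and span, $O(\log n)$ operations suffice. This includes all graphs of bounded size whose offset constraints have the forms $X=Y$ and $X+d<Y$, with arbitrary $d\ge0$. The query "at least two heads" requires $\log_2 n$ additions, subtractions and multiplications.*

**Bit complexity.** An exact answer may have $\Theta(n)$ bits. For fixed $|G|$, each intermediate value is a polynomial of degree $O(n)$ in the input probabilities, with coefficient sum $R^{O(\tau n)}$. Exact rational evaluation therefore costs a further factor polynomial in $n$ and the input length.

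Approximation is cheaper, because the program never subtracts. After $g$ floating-point operations, a value carries at most $2^{g+1}$ rounding factors. Hence $g+\log_2(1/\varepsilon)+O(1)$ significant bits give relative error $\varepsilon$. For bounded size and span, the bit cost is then polynomial in $\log n$, $\log(1/\varepsilon)$ and the input length.

**Other Examples.** Corollary 8 covers the illustration in Section 1 and the dice query of NR. The query "some head is followed by a tail at a distance between $d$ and $2d$" has $\tau\le2$, and costs $d^{O(1)}\log n$ operations.

Intervals of width comparable to $n$ can be left out of the span. Partition the variables into groups of pairwise linked variables, with all widths between groups at least $n/\kappa$ for an integer $\kappa$. Coordinates never exceed $2n$, so by Lemma 3 the vector $x^*$ is reached within $(k+1)(2k^2\kappa+1)$ rounds over the groups. We may thus use groups in place of clusters in Definition 3, and measure $R$ and $\tau$ inside groups only. The remaining proofs are unchanged, with $c$ depending also on $\kappa$. For example, "three heads among some $\lfloor n/10\rfloor$ consecutive tosses" costs $O(\log n)$ operations.

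**Limits of Lifted Inference.** A *shape* is a graph in which $n$ and the numerical constants of $\eta$ are left as inputs, written in binary. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $V$ variables cannot be solved in $O(2^{\delta V})$ time [Impagliazzo and Paturi 2001].

**Theorem 9 (Lower bounds).** *For each of the following statements, there is a fixed shape for which it holds.*

*(a) With uniform switches and $\tau\le3$, deciding whether $\mathit{prob}(G)<1$ is PSPACE-hard.*

*(b) With uniform switches and unrestricted $\tau$, the same problem is NEXP-hard.*

*(c) Let each instance have its own distribution. Under ETH there is an $\varepsilon>0$ such that, for every fixed $\tau\ge4$, the problem for punctuality at most $\tau$ cannot be solved in $O(n^{\varepsilon\tau})$ time.*

Evaluating our program for $1-\mathit{prob}(G)$ over the Booleans decides whether $\mathit{prob}(G)<1$. By (a), such programs cannot always be constructed in time $(\log n)^{O(1)}$ for bounded $\tau$, unless $\mathrm P=\mathrm{PSPACE}$. By (b), no algorithm evaluates every shape in time polynomial in $n$, unless $\mathrm{EXP}=\mathrm{NEXP}$. Part (c) matches the exponent in Theorem 7(b) up to a constant factor.

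## 5 Related Work and Discussion

The graphs and their semantics are due to NR. Much other work on lifted inference uses weighted first-order model counting. This takes polynomial time for two-variable logic [Van den Broeck et al. 2014], and remains polynomial with counting quantifiers [Kuželka 2021]. Tóth et al. [2026] add a linear order and successors at constant distances, and prove hardness for two orders through tilings. Those languages allow random binary relations, which lifted explanation graphs do not. Our result allows any fixed number of variables and offsets that grow with the population. For probabilistic databases, Olteanu and Huang [2009] compile queries with inequalities into ordered decision diagrams.

By Lemma 1, our problem also concerns patterns in random words. Nicodème et al. [2002] treat regular patterns, Flajolet et al. [2006] treat subsequences with fixed gap bounds, and Stefanov et al. [2007] treat structured motifs. Amarilli et al. [2025] study membership probabilities when letters have different distributions. Manea et al. [2024] study matching in a given word under constraints between arbitrary pairs of positions.

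Several of our tools are borrowed.

- Finding a least solution by propagation is the standard method for constraints closed under minimum or maximum [Jeavons and Cooper 1995].
- The term "punctuality", and the role of the ratio between an interval's endpoint and its width, come from metric interval temporal logic [Alur et al. 1996].
- Lemma 5 uses crossing sequences [Hennie 1965].
- Lemma 6 uses automata on binary expansions [Büchi 1960]. It is close in purpose to summation over lattice points in fixed dimension [Barvinok 1994].
- Theorem 9(a) stores counters as displacements within a period, as is done for parametric timed automata [Alur et al. 1993].

The main new ingredient is the crossing bound of Lemmas 3 and 4. It holds for arbitrary systems of difference constraints, including those with cycles and several scales. Traces then remove all one-sided offsets from the automaton.

Our bounds concern graphs of fixed size. Their dependence on $|G|$ is doubly exponential, whereas that of NR is linear in $|\psi|$. Where NR's recurrences are valid, they remain preferable for large graphs over small populations. We leave open how far this dependence can be reduced, and whether Theorem 9(c) holds for identically distributed instances.

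## Appendix A: Proofs

### Lemma 1 (Path semantics)

*Proof.* Unfold the definition of satisfaction. A successful unfolding chooses a path to a leaf $1$, together with values for the variables on that path. The outcomes at these values must agree with the edges of the path. At the leaf, the substituted constraint must be satisfiable, so the values extend to a solution of $\eta$. Conversely, an explanation along a path supplies a valid choice at each node of that path. ∎

### Lemma 2 (Least explanations)

*Proof.* (i) Consider the consistent vectors above $x$ in which $S$ is satisfied. This set contains $x+(n,\dots,n)$, is bounded below, and is closed under coordinatewise minimum. So it has a least element $y$.

An advance of $i$ takes the maximum of the current vector and the vector $v$ with $v_j=a-d_{ji}$, whose entries may be $-\infty$. The triangle inequality gives $v_h\ge v_j-d_{hj}$ for all $h,j$. Hence the maximum is consistent.

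Suppose that the current vector is at most $y$ and that $i\in S$. Then $a\le y_i$, because $y_i\in U_i$. So $v_j\le y_i-d_{ji}\le y_j$, and the new vector is at most $y$. Once $S$ is satisfied, minimality of $y$ gives equality.

(ii) Repeatedly advance an unsatisfied member of $S$. Each step increases the vector, so by (i) the process ends at $y$. Its effect on $S$ does not depend on the other coordinates. For $j\notin S$, it never raises coordinate $j$ above the right side of (1). The reverse inequality holds because $y$ is consistent and $y\ge x$.

(iii) We have $x^0\le x^*\le x^0+(n,\dots,n)$ and $x^0\le u$, which gives the stated bounds. Every explanation is consistent, is at least $x^0$, and satisfies all variables. It therefore lies between $x^*$ and $u$. Conversely, if $x^*\le u$, then all coordinates of $x^*$ are at most $n$, so $x^*$ is an explanation. ∎

### Lemma 3 (Progress)

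*Proof.* Implement each settle operation by advances within its part. Let $x$ be the vector before the $k+1$ rounds. Let $\Delta\ge1$ be the largest total growth of a coordinate in $S$ during them.

For distinct $i,j\in S$, draw an arc $i\to j$ if some $\mathit{advance}(i)$ in these rounds raises coordinate $j$. At that step, $a-d_{ji}>x_j$ and $a\le x_i+\Delta$. Hence
$$d_{ji}\le x_i-x_j+\Delta-1.\tag{3}$$

**Case 1: Some simple cycle contains variables $i,j$ from different parts.** Sum (3) around the cycle. By the triangle inequality, the left sides sum to at least $\operatorname{wd}(i,j)\ge\gamma$. The right sides sum to at most $k(\Delta-1)$. Thus $\gamma$ is finite and $\gamma+1\le k\Delta$, as required.

**Case 2: There is no such cycle.** Every arc inside a strongly connected component lies on a simple cycle. So each component lies within one part. List the components in topological order as $C_1,\dots,C_h$, where $h\le k$. We show by induction that no coordinate in $C_r$ changes after round $r$.

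An advance that leaves its own coordinate unchanged changes nothing, since the vector is consistent. By the induction hypothesis, advances in $C_1,\dots,C_{r-1}$ therefore have no effect from round $r$ onward. No later component has an arc into $C_r$. So, from round $r$ onward, $C_r$ can change only through an advance of one of its own unsatisfied members. During round $r$ its part is settled, and all its members are then satisfied. From that moment it never changes.

It follows that round $k+1$ changes no coordinate in $S$. This contradicts the hypothesis, so Case 1 holds. ∎

### Lemma 4 (Few crossings)

*Proof.* Fix the boundary between $t$ and $t+1$. Let $S$ be a set in the recursion with $|S|\ge2$. Call a round of $\mathit{Solve}(S)$

- *left* if all coordinates in $S$ are at most $t$ when it ends;
- *right* if all of them exceed $t$ when it starts; and
- *near* otherwise.

Coordinates only grow. Hence, over the whole execution, the rounds of $S$ occur in the order left, near, right. Let $N(S)$ be the number of near rounds.

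**Step 1: Counting near rounds.** Let $S^+$ be the parent of $S$ in the recursion. A round of $S^+$ that contains a near round of $S$ is itself near, and it makes just one call to $\mathit{Solve}(S)$. So at most $N(S^+)$ calls to $\mathit{Solve}(S)$ contain near rounds. For the root $S=K$, put $N(S^+)=1$.

Write $W=W(S)$ and $E=\tau(W+1)$. By Definition 1, any two coordinates in $S$ of a consistent vector differ by at most $E$. When the first near round ends, all these coordinates exceed $t-E$. When the last near round starts, all are at most $t+E$. Between these two moments, their sum grows by less than $2kE$.

Consider the near rounds other than the first and the last. Within each call, cut the non-final ones into consecutive groups of $k+1$. At most $k+1$ rounds per call are left over, counting the final round of the call.

Every non-final round changes a coordinate in $S$. By Lemma 3 and the choice of the split, each group raises the sum by at least
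$$\frac{W/k+1}{k}\ \ge\ \frac{W+1}{k^2}.$$
There are therefore at most $2k^3\tau$ groups, and
$$N(S)\le 2+(k+1)\big(2k^3\tau+N(S^+)\big).$$
The recursion has depth less than $k$, so $N(S)\le(k+1)^{O(k)}\tau$.

**Step 2: Counting crossings.** List the starting and stopping positions of all advances in order of time. The head moves monotonically between consecutive entries. Hence the number of crossings, including one for the initial walk, is at most the number of maximal blocks of entries on one side of the boundary.

A call on a singleton contributes at most two blocks. In any other call, the left rounds together contribute at most one block, and so do the right rounds. Each near round contributes the blocks of its two subcalls. Expanding from the root, the total is at most
$$2\Big(1+2\sum_S N(S)\Big).$$
The sum has fewer than $k$ terms, which proves the lemma. ∎

### Lemma 5 (Trace matrices)

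*Proof.* Let $z$ be admissible. By Lemma 2(ii) and induction on $r$, it is the trace exactly when the following test succeeds for all $\rho$ and $r$:
$$x^{\rho,r}\text{ agrees on }K_r\text{ with }\mathit{settle}_{K_r}(x^{\rho,r-1}).$$

**Step 1: A two-way automaton.** We describe a deterministic two-way finite automaton whose tape holds $(w_t,I_t(z))$ in cell $t$. The marks at $1$ and $2n$ identify the ends. Using the mark at $n$, the automaton keeps one bit that records whether the head is beyond $n$. It can thus tell whether the current position belongs to $U_i$.

For each pair $(\rho,r)$ in turn, it does the following.

1. It returns to position $1$ and walks right to the last mark of the $K_r$-coordinates of $x^{\rho,r-1}$. On the way, it maintains its distance from each such mark already passed.
2. It executes $\mathit{Solve}(K_r)$, storing only the coordinates in $K_r$, relative to the head. An advance is carried out in unit steps, with the other coordinates updated after each step.
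3. It walks to each resulting coordinate and checks for the corresponding mark of $x^{\rho,r}$.

It halts and rejects if a check fails, or if a test would take it beyond $2n$. The latter cannot happen in a test that ought to succeed, by Lemma 2(i). After all tests it accepts by leaving the tape on the right. Steps that do not move the head are merged into the next move.

The stored coordinates are consistent, so they lie within $R$ of one another. Whenever any are stored, the head is at or between coordinates of the cluster. Hence all stored distances lie in $[-R,R]$. The rest of the state records the current test and its stage, the current leaf of the recursion, and one "changed" bit per active call. The number of states is therefore $q=R^{O(|G|)}$.

By Lemma 4, each test crosses each boundary at most $(k+1)^{O(k)}\tau$ times. So an accepting run crosses each boundary at most $C=2^{O(|G|\log|G|)}\tau$ times.

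**Step 2: Crossing sequences.** Index rows and columns by sequences of at most $C$ states. There are at most $(q+1)^C$ of these.

Put $T_{a,I}(\lambda,\mu)=1$ if the following replay of one cell holding $(a,I)$ succeeds. The head arrives from the left in the first state of $\lambda$. Whenever the automaton moves left, its new state must be the next unused entry of $\lambda$. Whenever it moves right, its new state must be the next unused entry of $\mu$. If the sequence just used has a further entry, the head comes back in that state. Otherwise the replay ends. It succeeds if it ends with a move to the right and both sequences are used up.

Let $\alpha$ select the one-term sequence holding the initial state. Let $\beta$ select the one-term sequence holding the accepting state. The product in the lemma counts the assignments of sequences to boundaries that have these end values and make every replay succeed. An accepting run gives one such assignment, namely its own crossing sequences.

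Conversely, take any such assignment. By induction on time, the actual run follows the replay of each cell it visits, and produces a prefix of the sequence at each boundary. It cannot halt inside a cell, leave on the left, or continue forever. So it leaves on the right in the accepting state.

At that point the rightmost sequence is used up, and the last move from every cell was to the right. If the sequence to the right of a cell is used up, then the replay of that cell has ended, so the sequence to its left is used up too. By induction from right to left, the assignment consists of the actual crossing sequences. Thus the count is $1$ on acceptance and $0$ otherwise. ∎

### Lemma 6 (Summation)

*Proof.* Split the sum according to the ordered partition $(P_1,\dots,P_r)$ of $\{1,\dots,m\}$ that groups equal entries of $z$ in increasing order. There are at most $m^m$ such partitions. Fix one.

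The corresponding tuples $z$ are in bijection with the vectors $g=(g_0,\dots,g_r)\in\mathbb N^{r+1}$ satisfying $g_0+\dots+g_r+r=N$. The bijection is given by
$$z_h=g_0+\dots+g_{j-1}+j\qquad(h\in P_j).$$
Let $\Phi'$ be the conjunction of the equation for $N$ with $\Phi$, rewritten in terms of $g$. With $M=M_\emptyset$, the summand is
$$\alpha^{\mathsf T}M^{g_0}M_{P_1}M^{g_1}\cdots M_{P_r}M^{g_r}\beta .$$
This is a linear form in the entries of the Kronecker product
$$Y(g)=M^{g_0}\otimes\dots\otimes M^{g_r}.$$
Its coefficients are products of entries of $\alpha$, $\beta$ and the $M_{P_j}$, and do not depend on $g$. It therefore suffices to sum $Y(g)$ over the solutions of $\Phi'$.

**Step 1: An automaton for $\Phi'$.** Read the $L$ binary digits of $g$, $p$ and $N$ in parallel, least significant first. Consider an inequality $\sum_j a_jv_j\ge a_0$, and write $v_{j,h}$ for digit $h$ of $v_j$. Maintain the carry
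$$e_0=-a_0,\qquad e_{h+1}=\Big\lfloor\Big(e_h+\sum_j a_jv_{j,h}\Big)\Big/2\Big\rfloor .$$
Then $e_L=\lfloor(\sum_ja_jv_j-a_0)/2^L\rfloor$, so the inequality holds exactly when $e_L\ge0$. Also $|e_h|\le|a_0|+\sum_j|a_j|=O(m\ell)$. One carry per inequality gives a deterministic automaton for $\Phi'$ with $(m+\ell)^{O(\ell)}$ states.

**Step 2: The recurrence.** For a digit vector $b\in\{0,1\}^{r+1}$, put
$$F_h(b)=\bigotimes_{j=0}^r\big(M^{2^h}\big)^{b_j}.$$
If $b^{(h)}$ holds the $h$-th digits of $g$, then $Y(g)=F_0(b^{(0)})\cdots F_{L-1}(b^{(L-1)})$.

Let $Z_0(\sigma)$ be the identity matrix for the initial state $\sigma$, and zero for the other states. Define
$$Z_{h+1}(\sigma')=\sum Z_h(\sigma)\,F_h(b).$$
The sum is over the pairs $(\sigma,b)$ such that $b$, together with the $h$-th digits of $p$ and $N$, takes $\sigma$ to $\sigma'$.

The automaton is deterministic, so each $g$ contributes exactly once. The required matrix is the sum of $Z_L(\sigma)$ over the accepting states. All matrices have order at most $Q^{m+1}$, and the powers $M^{2^h}$ are obtained by squaring. The stated bound follows. ∎

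### Theorem 7 (Correctness and Efficiency of Lifted Inference)

*Proof.* (a) Extend the world by $n$ further independent letters, and put $M_I=\sum_{a\in\Sigma}\pi(a)T_{a,I}$. Take expectations in Lemma 5. By independence, every admissible $z$ satisfies
$$\Pr[\text{the trace is }z]=\alpha^{\mathsf T}M_{I_1(z)}\cdots M_{I_{2n}(z)}\beta .$$

The condition "admissible and successful" is a Boolean combination of linear inequalities, of length $2^{O(|G|)}$. Its parameters are $n$, the $x_i^0$, the $u_i$, and the positive and negative parts of the finite $d_{ij}$. All of these are $O(kn)$.

Apply Lemma 6 to (2), with
$$N=2n,\qquad L=O(\log(kn)),\qquad m,\ell=2^{O(|G|)},\qquad Q\le R^{2^{O(|G|\log|G|)}\tau}.$$
This gives the stated number of operations. Summing instead over the admissible tuples that are not successful gives $1-\mathit{prob}(G)$.

Constructing the program requires shortest paths, the matrices of Lemma 5 and the carry automata. Each is explicit and can be built within the stated time.

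(b) Enumerate the at most $(2n)^m$ tuples in (2). For each, multiply the $2n$ matrices, forming the $t$-th from the distribution of letter $t$. ∎

### Corollary 8 (Logarithmic inference)

*Proof.* The upper bound follows from Theorem 7, since $\tau\le R$.

Constraints of the two stated forms give arcs of weight $0$ for equalities and arcs of negative weight otherwise. A satisfiable system has no negative cycle, so every cycle uses only equalities. Hence $d_{ij}=0$ for all linked pairs, and $R=2$.

If $p$ is the probability of a head, then "at least two heads" has probability $1-(1-p)^{n-1}(1+(n-1)p)$. This polynomial has degree $n$. The inputs $p$ and $1-p$ have degree $1$, and each operation at most doubles the largest degree obtained so far. ∎

### Theorem 9 (Lower bounds)

*Proof.* We use two kinds of *rules* on words of length $N$:

- a given letter is forbidden in a given nonempty interval of positions;
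- a given ordered pair of letters is forbidden at all positions $t,t'$ with $t'-t\in[d,d']$, where $1\le d\le d'\le N$ and $d<N$.

Over a fixed alphabet, any condition on one letter or on a pair of letters is a fixed list of such rules. Rules apply only to positions that exist.

**From rules to a graph.** Given $p$ rules, take $n=p+1+N$. A switch $\mathit{val}$ spells the word on the last $N$ instances. A switch $\mathit{sel}$ has domain $\{1,\dots,p+1\}$.

For rule $a$, build a chain of one or two $\mathit{val}$ nodes with fresh variables that range within the last $N$ instances. Constrain them so that the chain reaches $1$ exactly on violations of the rule.

Add variables $S,S_1,\dots,S_p$ with ranges $1\le S\le p$ and $1\le S_a\le p+1$, and constraints $S<S_a$. The root is $(\mathit{sel},S)$. Its edge $p+1$ leads to $1$, and its edge $a\le p$ leads to a node $(\mathit{sel},S_a)$. From that node, edges $b\le a$ lead to $1$, and edges $b>a$ lead to the chain for rule $a$. Instances increase along every path, and each variable labels one node. So this is a lifted explanation graph, and it is well-structured in the sense of NR.

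A world fails to satisfy this graph exactly when the first $p+1$ outcomes of $\mathit{sel}$ increase strictly and none of the selected rules is violated. Strict increase forces these outcomes to be $1,\dots,p+1$, which selects every rule. Hence $\mathit{prob}(G)<1$ exactly when some word of positive probability obeys all the rules.

Distinct variables are linked only when they belong to the same rule of the second kind. Thus $\tau$ is the largest value of $\lceil d'/(d'-d+1)\rceil$.

**Part (a).** A Turing machine can be simulated by a counter machine that stores each half of the tape as an integer [Fischer et al. 1968]. The counters are then at most exponential in the space used. Applying this to a PSPACE-complete language gives a fixed deterministic counter machine with the following properties:

- it starts with a number $v\ge1$ in its first counter and zero in the others;
- deciding whether it accepts $v$ is PSPACE-hard; and
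- from $v$ one can compute, in polynomial time, a binary number $B\ge2$ that exceeds the running time and all counter values.

Let the machine idle after halting, and add a counter numbered $0$ that is always zero. An *instruction* consists of a state, the results of all zero tests, updates $\delta_j\in\{-1,0,1\}$, and a next state. The first two components determine the others.

Take $N=2B^2$, viewed as blocks $0,\dots,B-1$ of length $2B$. A letter holds an instruction and, for each counter $j$, a *phase* bit and an *event* bit. Impose these rules.

1. At positions after the first, counter $j$ has an event exactly when its phase differs from that at the preceding position.
2. The first event of counter $j$ is at position $1$ plus its initial value.
3. Suppose that counter $j$ has an event at $t$. Put $L=2B+\delta_j$, using the instruction at $t$. The phase at distances in $[1,L-1]$ equals the phase at $t$, and the phase at distances in $[L,L+B]$ differs from it.
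4. The instruction at position $1$ has the initial state. At later events of counter $0$, the state is the next state of the preceding instruction. Elsewhere, the preceding instruction is repeated.
5. At an event of counter $0$, the instruction reports counter $j$ as zero exactly when $j$ has an event there.
6. The instruction at position $N$ has the accepting state.

Since $(3B+1)/(B+1)<3$, the punctuality is at most $3$.

Let $v_j(r)$ be the value of counter $j$ after $r$ steps. We claim that rules 1–5 force block $r$ to carry the instruction executed after $r$ steps. We also claim that they place event $r$ of counter $j$, counted from zero, at
$$2Br+1+v_j(r).$$

Rules 2 and 4 give the events and the state for $r=0$. Suppose that the events up to number $r$, and the state at the start of block $r$, are correct. Rule 5 then gives the correct zero tests, and hence the correct instruction. By rules 1 and 3, the next event of counter $0$ is $2B$ positions later. So rule 4 keeps this instruction throughout the block. Rules 1 and 3 now place the next event of counter $j$ exactly $2B+\delta_j$ positions after its current one. Rule 4 passes on the state. This proves the claim.

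Conversely, the word with these instructions and events, with phases flipped at events, obeys rules 1–5. For the second interval in rule 3, note that successive events are at least $2B-1>B$ apart. Hence all six rules can be obeyed exactly when the machine accepts.

**Part (b).** Gottesman and Irani [2013, Theorem 2.2] give a fixed tile set, fixed horizontal and vertical adjacency relations, and a designated tile, for which the following problem is NEXP-complete. Given $H$ in binary, decide whether the $H\times H$ grid has a valid tiling with the designated tile in all four corners.

For $H\ge2$, take $N=H^2$ and list the grid row by row. A letter holds a tile and a flag. Impose these rules.

- The flag is $0$ on $[1,H-1]$ and is $1$ at $H$.
- Letters at distance exactly $H$ have equal flags and vertically compatible tiles.
- Adjacent letters have horizontally compatible tiles, unless the first has flag $1$.
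- Positions $1$, $H$, $N-H+1$ and $N$ hold the designated tile.

The flags mark exactly the ends of the rows. So the words obeying the rules correspond to the valid tilings.

**Part (c).** Take a 3-CNF formula with $V$ variables and at least two distinct clauses. After removing duplicates, it has $O(V^3)$ clauses. Put $g=\lfloor(\tau-1)/3\rfloor$, so that $g\ge\tau/6$. Adding unused variables if necessary, split the variables into $g$ groups, each with $B=2^{\lceil V/g\rceil}$ assignments.

The word has one block per clause. A block has length $L=3Bg$, and consists of $g$ cells of length $3B$. A letter holds three working bits $b,e,y$, and three flags called *cell start*, *block start* and *good*. The first two flags mark the first positions of cells and blocks. The good positions are those at offset $B+a$ in cell $j$, for $1\le a\le B$, such that assignment $a$ to group $j$ satisfies a literal of the block's clause.

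At each position, use the uniform distribution on the letters that meet the following requirements.

- The three flags are correct.
- In every cell, $b=0$ at offsets $1,\dots,B$, and $b=1$ at offsets $2B,\dots,3B$.
- At position $1$, $e=y=0$. At the end of every block, $y=1$.

Impose these rules on adjacent positions:

- $b_t\ge b_{t-1}$, unless $t$ starts a cell;
- $e_t=1$ exactly when $(b_{t-1},b_t)=(0,1)$;
- $y_t=(y_{t-1}\wedge\neg\,\textit{block start}_t)\vee(e_t\wedge\textit{good}_t)$.

Each cell then has exactly one position with $e=1$. It lies at an offset $B+a$ with $1\le a\le B$, and so selects an assignment. The bit $y$ checks that the assignments selected in a block satisfy its clause.

Finally, whenever $e_t=1$, require $b=0$ at distances in $[L-B,L-1]$ and $b=1$ at distances in $[L,L+B]$. Both intervals fall within the corresponding cell of the next block. These requirements hold exactly when that cell selects the same assignment.

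A word of positive probability therefore obeys the rules exactly when the formula is satisfiable. The alphabet and the list of rules do not depend on $g$ or on the formula, so the shape is fixed. The punctuality is at most $3g+1\le\tau$.

For fixed $\tau$ we have $n=O(V^3\,2^{V/g})$. We may assume $\varepsilon\tau\ge1$. Indeed, an algorithm running in $o(n)$ time cannot read every distribution, and changing the distribution at any one of the last $N$ instances can destroy all valid words: force $e=1$ and $b=0$ there, which violates the rule for $e$ at every position after the first.

Under this assumption, the instance can be built in time $n^{\varepsilon\tau}V^{O(1)}$. An algorithm with running time $O(n^{\varepsilon\tau})$ would then solve 3-SAT in time $2^{6\varepsilon V}V^{O(1)}$. Taking $\varepsilon=\delta/7$ contradicts ETH. ∎
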